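# A short proof of linear convergence of a derivative-free descent method for the second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen showed that their derivative-free descent method for the strongly monotone second-order cone complementarity problem drives the Fischer–Burmeister merit function to zero Q-linearly, assuming a Lipschitz Jacobian and a condition at infinity. We give a short, self-contained proof that requires only a strongly monotone, locally Lipschitz mapping. All the gradient estimates follow from the fact that a single matrix has norm at most one, and their constants do not depend on the cones. The proof covers backtracking parameters $0<\gamma\le\beta<1$, which includes the range $\gamma<\beta$ treated by the original proof. An example shows that the conclusion can fail when $\gamma>\beta$.

**Keywords:** second-order cone complementarity problem; Fischer–Burmeister function; derivative-free methods; linear convergence

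## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the *second-order cone complementarity problem* (SOCCP) asks for a vector $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle\zeta,F(\zeta)\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, $n_1+\cdots+n_m=n$, and $\mathcal K^{n_i}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid x_1\ge\|x_2\|\}$. The Fischer–Burmeister (FB) function and its merit functions are

$$\phi(x,y):=(x^2+y^2)^{1/2}-x-y,\qquad\psi:=\tfrac12\|\phi\|^2,\qquad\Psi(\zeta):=\psi(\zeta,F(\zeta)), \tag{2}$$

where squares and square roots are taken block by block in the Jordan product. The zeros of $\Psi$ are exactly the solutions of (1); see [6].

For the non-negative orthant, linearly convergent methods that avoid the Jacobian of $F$ appear in [2,9,13]. Pan and Chen [11] extended the method of Yamada, Yamashita and Fukushima [13] to the SOCCP. Their main result [11, Theorem 5.1] states that $\Psi(\zeta^k)\to0$ Q-linearly under three hypotheses:

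1. $F$ is continuously differentiable and strongly monotone.
2. $\nabla F$ is Lipschitz continuous on an enlargement of the initial level set.
3. $F$ satisfies one of two conditions at infinity [11, Assumptions 3.1 and 3.2].

Their proof is the only one we know. Its central estimate is a lower bound for $\|\nabla_x\psi+\nabla_y\psi\|/\|\phi\|$. This is obtained from entrywise matrix estimates, eigenvalue bounds and the Cayley–Hamilton theorem, with a constant that decays at least exponentially in the dimension of the cone. The proof also imports the gradient formulas and the sign property of [4], the Lipschitz continuity of $\nabla\psi$ from [3], and a growth lemma from [10]. Bi, Pan and Chen [1] later proved that $\phi$ has the same growth as the natural residual, a relation identified as missing in [11].

Our proof uses none of these results. We replace the central estimate by

$$\|\nabla_x\psi+\phi\|^2+\|\nabla_y\psi+\phi\|^2\le\|\phi\|^2,$$

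from which the triangle inequality gives the lower bound $2-\sqrt2$. This inequality holds because the Jacobian of a smoothed square root has norm at most one. The same fact gives the differentiability of $\psi$ with a quadratic remainder, so boundary points need no separate treatment. Finally, we estimate increments of $F$ rather than its derivative. Hypotheses 2 and 3 then become unnecessary, and differentiability of $F$ can be relaxed to local Lipschitz continuity.

Several ingredients are known. The operator inequality behind the norm bound is due to Fukushima, Luo and Tseng [6, Proposition 3.4], and we include a short proof of it. Differentiability of $\psi$ and the inequality $\langle\nabla_x\psi,\nabla_y\psi\rangle\ge0$ are due to Chen and Tseng [4]. The idea of smoothing and then bounding second derivatives uniformly comes from work on the Lipschitz continuity of $\nabla\psi$; see [3], and [7,12] for other cones. Derivative-free descent for non-smooth mappings on the orthant is studied in [5]. Our contribution is the short route through these estimates and the weaker hypotheses it allows.

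One misprint must be noted. Step 0 of Algorithm 4.1 in [11] reads $\gamma>\beta$, but the argument leading to (46) there requires $\gamma<\beta$, and all the experiments there use $\gamma<\beta$. We prove the theorem for $\gamma\le\beta$. Section 6, which is not part of the proof, shows that it is false for $\gamma>\beta$.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

## 2. Preliminaries

We recall some elementary facts for a single cone $\mathcal K^n$; see [6]. The Jordan product of $x=(x_1,x_2)$ and $y=(y_1,y_2)$ is

$$x\circ y:=(\langle x,y\rangle,\ x_1y_2+y_1x_2).$$

Its identity is $e=(1,0,\dots,0)$, and the matrix $L_x$ defined by $L_xy=x\circ y$ is symmetric. Since $x^2=(\|x\|^2,2x_1x_2)$, we have $x^2\in\mathcal K^n$ and

$$\|x^2\|\le\sqrt2\,\|x\|^2. \tag{3}$$

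For $n\ge2$, every vector has a spectral factorization

$$x=\lambda_1u^{(1)}+\lambda_2u^{(2)},\qquad u^{(i)}=\tfrac12\big(1,(-1)^i\omega\big),\quad\|\omega\|=1.$$

We do not order $\lambda_1,\lambda_2$. Note that $u^{(1)}+u^{(2)}=e$. The matrix $L_x$ acts as multiplication by $\lambda_i$ on $u^{(i)}$, and by $(\lambda_1+\lambda_2)/2$ on the vectors orthogonal to both $u^{(1)}$ and $u^{(2)}$.

The vector $x$ lies in $\mathcal K^n$ exactly when $\lambda_1,\lambda_2\ge0$. Squares, and square roots in $\mathcal K^n$, are obtained by applying the same operation to $\lambda_1,\lambda_2$. The square root is smooth on the interior of $\mathcal K^n$, where

$$x^{1/2}=\Big(s,\frac{x_2}{2s}\Big),\qquad s=\Big(\tfrac12x_1+\tfrac12\sqrt{x_1^2-\|x_2\|^2}\Big)^{1/2}.$$

**Lemma 2.1** (cf. [6, Proposition 3.4]). *Let $x,y\in\mathbb R^n$, $\varepsilon>0$ and $z=(x^2+y^2+\varepsilon e)^{1/2}$. Then $L_z$ is invertible, and the $n\times2n$ matrix $J:=L_z^{-1}[\,L_x\ \ L_y\,]$ satisfies $\|J\|\le1$.*

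*Proof.* Since $JJ^T=L_z^{-1}(L_x^2+L_y^2)L_z^{-1}$, both claims follow from

$$L_z^2\succeq L_x^2+L_y^2+\varepsilon I. \tag{4}$$

This is an equality for $n=1$, so let $n\ge2$. Replacing $(x,y)$ by $(x\cos\alpha+y\sin\alpha,\ y\cos\alpha-x\sin\alpha)$ changes neither $x^2+y^2$ nor $L_x^2+L_y^2$. We may therefore assume $y_1=0$. Then $y^2=\|y\|^2e$, and $L_yv=(\langle y_2,v_2\rangle,v_1y_2)$ shows that $L_y^2\preceq\|y\|^2I$.

Put $\delta=\|y\|^2+\varepsilon$ and $f(\lambda)=\sqrt{\lambda^2+\delta}$. If $x=\lambda_1u^{(1)}+\lambda_2u^{(2)}$, then $z=f(\lambda_1)u^{(1)}+f(\lambda_2)u^{(2)}$. Hence $L_z^2-L_x^2$ acts as $\delta$ on $u^{(1)}$ and $u^{(2)}$. On their orthogonal complement it acts as

$$\Big(\frac{f(\lambda_1)+f(\lambda_2)}2\Big)^2-\Big(\frac{\lambda_1+\lambda_2}2\Big)^2,$$

which is at least $\delta$ because $f$ is convex and positive. Thus $L_z^2-L_x^2\succeq\delta I\succeq L_y^2+\varepsilon I$. ∎

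**Definition 2.1.** The mapping $F$ is *strongly monotone with modulus* $\mu>0$ if $\langle\zeta-\xi,F(\zeta)-F(\xi)\rangle\ge\mu\|\zeta-\xi\|^2$ for all $\zeta,\xi\in\mathbb R^n$.

## 3. Some properties of $\psi$ and $\Psi$

We now return to an arbitrary product $\mathcal K$. The first proposition contains everything we need about the gradient of $\psi$.

**Proposition 3.1.** *The function $\psi$ is differentiable. For $v=(x,y)$, write $\phi=\phi(v)$, $a=\nabla_x\psi(v)$ and $b=\nabla_y\psi(v)$. Then:*

(a) $|\psi(v+h)-\psi(v)-\langle\nabla\psi(v),h\rangle|\le7\|h\|^2$ *for all* $h\in\mathbb R^{2n}$;

(b) $\|a+\phi\|^2+\|b+\phi\|^2\le\|\phi\|^2$;

(c) $\langle a,b\rangle\ge0$ *and* $(2-\sqrt2)\|\phi\|\le\|a+b\|\le(2+\sqrt2)\|\phi\|$.

*Proof.* Since $\psi$ is a sum over blocks, it suffices to prove differentiability, (a) and (b) for one cone. Fix $\varepsilon>0$, take $z$ and $J$ from Lemma 2.1, and let $S=[\,I\ \ I\,]$, so that $\|S\|=\sqrt2$. The functions $\phi_\varepsilon:=z-Sv$ and $\psi_\varepsilon:=\frac12\|\phi_\varepsilon\|^2$ are smooth in $v$.

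Let a prime denote differentiation in the direction $h=(p,q)$. Differentiating $z^2=x^2+y^2+\varepsilon e$ once and twice gives

$$z'=Jh,\qquad L_zz''=p^2+q^2-(Jh)^2.$$

The first equation yields $\nabla\psi_\varepsilon=(J-S)^T\phi_\varepsilon$, and so

$$\|\nabla\psi_\varepsilon+(\phi_\varepsilon,\phi_\varepsilon)\|=\|J^T\phi_\varepsilon\|\le\|\phi_\varepsilon\|. \tag{5}$$

To use the second, observe that $\phi_\varepsilon=L_zw$ for $w:=e-J\binom ee$, and that $\|w\|\le1+\sqrt2$. As $L_z$ is symmetric,

$$\psi_\varepsilon''=\|\phi_\varepsilon'\|^2+\langle\phi_\varepsilon,z''\rangle=\|(J-S)h\|^2+\langle w,\ p^2+q^2-(Jh)^2\rangle.$$

By (3), at every point,

$$|\psi_\varepsilon''|\le\big[(1+\sqrt2)^2+2\sqrt2(1+\sqrt2)\big]\|h\|^2\le14\|h\|^2.$$

Taylor's theorem now gives

$$|\psi_\varepsilon(v+h)-\psi_\varepsilon(v)-\langle\nabla\psi_\varepsilon(v),h\rangle|\le7\|h\|^2. \tag{6}$$

As $\varepsilon\downarrow0$, the spectral factorization of $x^2+y^2$ shows that $\phi_\varepsilon\to\phi$ pointwise. For fixed $v$, the vectors $\nabla\psi_\varepsilon(v)$ stay bounded by (5), so they converge to some $G$ along a sequence $\varepsilon\downarrow0$. Passing to the limit in (6) gives (a), for every $h$, with $G$ in place of $\nabla\psi(v)$. In particular, $\psi$ is differentiable at $v$ with gradient $G$. Passing to the limit in (5) gives (b).

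Part (c) follows from (b), for any number of blocks. First,

$$2\langle a,b\rangle=\|a+b+\phi\|^2+\big(\|\phi\|^2-\|a+\phi\|^2-\|b+\phi\|^2\big)\ge0,$$

which is a vector form of the completion of squares used in [4,6]. Second,

$$\|a+b+2\phi\|\le\|a+\phi\|+\|b+\phi\|\le\sqrt2\,\|\phi\|,$$

and the triangle inequality gives both bounds on $\|a+b\|$. ∎

Next we bound the level sets of $\Psi$. The scalar form of the identity used below is familiar; see [8, Appendix D] for a recent use.

**Proposition 3.2.** *If $F$ is continuous and strongly monotone, then every level set $\{\zeta\mid\Psi(\zeta)\le C\}$ is bounded.*

*Proof.* Write $\phi=\phi(\zeta,F(\zeta))$, so that $(\zeta+F(\zeta)+\phi)^2=\zeta^2+F(\zeta)^2$. Adding the first components of all blocks gives $\|\zeta+F(\zeta)+\phi\|^2=\|\zeta\|^2+\|F(\zeta)\|^2$. Equivalently,

$$\langle\zeta+\phi,\ F(\zeta)+\phi\rangle=\tfrac12\|\phi\|^2.$$

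Strong monotonicity at the points $\zeta$ and $-\phi$ therefore yields

$$\mu\|\zeta+\phi\|^2\le\langle\zeta+\phi,F(\zeta)-F(-\phi)\rangle\le\tfrac12\|\phi\|^2+\|\zeta+\phi\|\,\|\phi+F(-\phi)\|.$$

On a level set $\phi$ is bounded, and hence so is $F(-\phi)$. The last inequality then bounds $\zeta+\phi$, and with it $\zeta$. ∎

## 4. The descent method and its line search

From now on, $a$ and $b$ denote $\nabla_x\psi$ and $\nabla_y\psi$ at $(\zeta,F(\zeta))$. For $\theta\in[0,1]$, set

$$d(\zeta,\theta):=-\theta a-(1-\theta)b,\qquad g(\zeta):=\|a+b\|.$$

Here is the method of [11]. Its stopping tolerance is set to zero, as in the convergence analysis there.

**Algorithm 4.1.**

*Step 0.* Fix $\zeta^0\in\mathbb R^n$, $\sigma\in(0,1/2)$ and $\beta,\gamma\in(0,1)$. Put $k=0$.

*Step 1.* Stop if $\Psi(\zeta^k)=0$.

*Step 2.* Find the least integer $l\ge0$ such that

$$\Psi\big(\zeta^k+\gamma^ld(\zeta^k,\beta^l)\big)-\Psi(\zeta^k)\le-\sigma\gamma^{2l}g(\zeta^k)^2, \tag{7}$$

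and call it $l_k$.

*Step 3.* Put $\zeta^{k+1}=\zeta^k+\gamma^{l_k}d(\zeta^k,\beta^{l_k})$, increase $k$ by one, and return to Step 1.

Since $\langle a,b\rangle\ge0$, each of $\|a\|$, $\|b\|$ and $\|a-b\|$ is at most $g(\zeta)$. With Proposition 3.1(c), this gives

$$\|d(\zeta,\theta)\|\le g(\zeta)\le(2+\sqrt2)\sqrt{2\Psi(\zeta)}. \tag{8}$$

Suppose that $F$ is locally Lipschitz and strongly monotone with modulus $\mu$. By Proposition 3.2 and (8), the sets

$$\mathcal L:=\{\zeta\mid\Psi(\zeta)\le\Psi(\zeta^0)\},\qquad\mathcal B:=\{\zeta+t\,d(\zeta,\theta)\mid\zeta\in\mathcal L,\ t,\theta\in[0,1]\}$$

are bounded. Hence $F$ has a Lipschitz constant $\kappa\ge\mu$ on $\mathcal B$. Define

$$\tau:=\frac{(1-2\sigma)\,\mu}{28(1+\kappa^2)}. \tag{9}$$

**Lemma 4.1.** *Let $F$ be locally Lipschitz and strongly monotone with modulus $\mu$. For all $\zeta\in\mathcal L$ and $t,\theta\in(0,\tau]$,*

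$$\Psi\big(\zeta+t\,d(\zeta,\theta)\big)-\Psi(\zeta)\le-\sigma t\theta\,g(\zeta)^2.$$

*Proof.* The choice (9) and $\kappa\ge\mu$ ensure that

$$t,\theta\le\tfrac12,\qquad7(1+\kappa^2)t\le\frac\mu4,\qquad\theta\le\frac\mu8,\qquad\frac{\theta\kappa^2}\mu\le\frac12-\sigma.$$

Write $d=d(\zeta,\theta)$, $g=g(\zeta)$ and $\Delta=F(\zeta+td)-F(\zeta)$. Then $\|\Delta\|\le\kappa t\|d\|$ and $\langle d,\Delta\rangle\ge\mu t\|d\|^2$. Since $b=-d-\theta(a-b)$, it follows that

$$\langle b,\Delta\rangle\le-\mu t\|d\|^2+t\theta\kappa g\|d\|\le-\frac{3\mu}4t\|d\|^2+\frac{t\theta^2\kappa^2}\mu g^2.$$

Also, $\langle a,b\rangle\ge0$ gives $\langle a,d\rangle\le-\theta\|a\|^2$ and $\|d\|\ge(1-\theta)\|b\|\ge\frac12\|b\|$. Apply Proposition 3.1(a) with $h=(td,\Delta)$:

$$\begin{aligned}
\Psi(\zeta+td)-\Psi(\zeta)&\le t\langle a,d\rangle+\langle b,\Delta\rangle+7(1+\kappa^2)t^2\|d\|^2\\
&\le-t\theta\|a\|^2-\frac\mu2t\|d\|^2+\frac{t\theta^2\kappa^2}\mu g^2\\
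&\le-t\theta\big(\|a\|^2+\|b\|^2\big)+\big(\tfrac12-\sigma\big)t\theta g^2.
\end{aligned}$$

The claim follows because $\|a\|^2+\|b\|^2\ge\frac12g^2$. ∎

## 5. Linear convergence rate

**Theorem 5.1.** *Let $F$ be locally Lipschitz and strongly monotone with modulus $\mu$, and let $\gamma\le\beta$. Then Algorithm 4.1 is well defined from every starting point. With $\tau$ as in (9) and $\hat l:=\lceil\log_\beta\tau\rceil$, each iteration satisfies*

$$\Psi(\zeta^{k+1})\le\nu\,\Psi(\zeta^k),\qquad\nu:=1-2(2-\sqrt2)^2\sigma\gamma^{2\hat l}\in(0,1). \tag{10}$$

*Unless the algorithm stops at a solution, $\Psi(\zeta^k)$ therefore converges Q-linearly to zero, and $\zeta^k$ converges R-linearly to a solution of* (1).

*Proof.* Suppose $\zeta^k\in\mathcal L$, which holds for $k=0$. Since $\gamma^{\hat l}\le\beta^{\hat l}\le\tau$, Lemma 4.1 with $t=\gamma^{\hat l}$ and $\theta=\beta^{\hat l}$ shows that (7) holds for $l=\hat l$. Thus $l_k$ exists, $l_k\le\hat l$, and $\zeta^{k+1}\in\mathcal L$. By (7) and Proposition 3.1(c),

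$$\Psi(\zeta^k)-\Psi(\zeta^{k+1})\ge\sigma\gamma^{2\hat l}g(\zeta^k)^2\ge2(2-\sqrt2)^2\sigma\gamma^{2\hat l}\,\Psi(\zeta^k),$$

which is (10).

By (8) and (10), $\|\zeta^{k+1}-\zeta^k\|\le(2+\sqrt2)\sqrt{2\Psi(\zeta^0)}\,\nu^{k/2}$. Summing this geometric bound shows that $\zeta^k$ converges R-linearly. Its limit is a zero of the continuous function $\Psi$, and so solves (1). ∎

**Remark 5.1.**

(a) Continuously differentiable mappings are locally Lipschitz. Theorem 5.1 therefore contains [11, Theorem 5.1], with the misprint corrected, for every product of second-order cones.

(b) The bound $\nu$ depends only on $\mu,\kappa,\sigma,\beta,\gamma$. If $F$ is globally Lipschitz, one value of $\nu$ works for all starting points and all choices of $n_1,\dots,n_m$. The dimension-dependent factor in [11, Remark 5.1(a)] is thus not needed in the bound, although the observed speed may still vary with $\mathcal K$.

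## 6. An example with $\gamma>\beta$

Fix any $0<\beta<\gamma<1$ and $\sigma\in(0,1/2)$. We construct a problem that satisfies all the hypotheses on $F$ in [11, Theorem 5.1] but for which Q-linear convergence fails.

Write $t=\gamma^l$ and $\theta=\beta^l$. Since $\theta<\sigma t$ for all but finitely many $l$, we can choose $c>0$ so large that

$$\theta<t\big(\sigma+\tfrac12c^2\theta^2\big)\qquad\text{for all }l\ge0. \tag{11}$$

Take $\mathcal K=\mathbb R^2_+$ and

$$F(\zeta)=\big(1+\zeta_1-c(\zeta_2-1),\ \ c\zeta_1+\zeta_2-1\big).$$

This mapping is strongly monotone with modulus one. Being affine, it has a constant Jacobian and satisfies the linear growth condition [11, Assumption 3.2]. The unique solution of (1) is $(0,1)$, where $F=(1,0)$.

Use the affine coordinates $p=\zeta_1$ and $q=F_2(\zeta)$, and put $r=\|(p,q)\|$. Near the solution $\Psi$ is smooth, and (2) gives

$$\Psi=\tfrac12r^2+O(r^3),\qquad a=(p,0)+O(r^2),\qquad b=(0,q)+O(r^2).$$

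Suppose that $p\ne0$ and that $\rho:=q/p$ satisfies $|\rho|\le1$. Put $s=c\theta+(1-\theta)\rho$, and mark values at the trial point $\zeta+t\,d(\zeta,\theta)$ by a plus sign. Uniformly in $l$,

$$p^+/p=1-t\theta+O(tr),\qquad q^+/p=\rho-ts+O(tr). \tag{12}$$

Since the gradient of $\Psi-\frac12r^2$ is $O(r^2)$, we obtain

$$\frac{\Psi^+-\Psi}{tp^2}=-\theta-\rho s+\frac t2(\theta^2+s^2)+O(r). \tag{13}$$

As $g^2/p^2=1+\rho^2+O(r)$, a step that passes the test (7) must satisfy

$$t\big(\sigma+\tfrac12s^2\big)\le\theta+\rho s+O(r). \tag{14}$$

By (11), each fixed $l$ violates (14) once $|\rho|$ and $r$ are small. Hence the accepted $l$ tends to infinity as $(\rho,r)\to0$, and then $\theta/t\to0$. Since $\theta+\rho s\le(1+c)\theta+\rho^2$, inequality (14) gives $\theta\le t=O(\rho^2+r)$. By (12), $\rho^+=(1-t)\rho+O(t(\theta+r))$. Consequently there are $\eta\in(0,1)$ and $C\ge1$ such that, whenever $|\rho|,r\le\eta$, the accepted step satisfies

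$$p^+\ne0,\qquad t\le C(\rho^2+r),\qquad|\rho^+|\le(1-t/2)|\rho|+Ctr. \tag{15}$$

Start with $q=0$ and with $p\ne0$ so small that $r\le\eta/(2C)$ throughout $\mathcal L$. This is possible because $\Psi$ is continuous, has bounded level sets, and has only one zero. By (15) and induction, every iterate has $p_k\ne0$ and $|\rho_k|\le\eta$. In particular, the algorithm never stops at the solution.

Suppose that $\Psi(\zeta^k)\to0$ Q-linearly. Then $r_k\to0$. By (13), $\Psi(\zeta^k)-\Psi(\zeta^{k+1})=O(t_k\Psi(\zeta^k))$, so the step sizes $t_k$ are bounded away from zero. The last inequality in (15) then forces $\rho_k\to0$, and the middle one forces $t_k\to0$. This is a contradiction.

## 7. Conclusions

The linear convergence theorem of Pan and Chen follows from one norm bound, one identity for the FB function, and one descent estimate. For $\gamma\le\beta$, it holds for every locally Lipschitz, strongly monotone mapping, and the iterates themselves converge R-linearly. The rate bound involves the problem only through the modulus of monotonicity and a Lipschitz constant on a bounded set. For $\gamma>\beta$, Q-linear convergence can fail even for an affine problem in the plane.
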